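# The Price of Asynchrony in Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized network tomography infers link delay distributions from path delays that are sampled separately, without synchronization. We determine how many additional probes this freedom costs. Suppose that the link densities have Sobolev smoothness $\beta>1$ and are positive on known compact intervals, that the columns of the path-link matrix are pairwise linearly independent, and that prescribed groups of paths can be probed together. Near every point of an open dense set of densities, the minimax squared error for a given link is shown to be of exact order $(n\log^{\theta}n)^{-2\beta/(2\beta+\kappa+1)}$. The integers $\kappa$ and $\theta$ are read off from the supports of vectors in the row spaces of the groups. One estimator attains this rate on all links, and knowing the densities of all other links would not improve it. The price of asynchrony turns out to be a single logarithm on the two-leaf tree and an arbitrarily high power on deep trees. On general networks, synchronous data can be polynomially more informative than any linear combination of the path delays.

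## 1. Introduction

The operator of a large network can usually measure the delay along a path, but not the delay on each of its links. Network tomography [19] seeks to recover the latter from the former. In the standard model one observes $Y=AX$, where $A$ is a known binary path-link matrix and $X$ has independent components whose distributions are wanted.

Existing methods differ in how much of the joint law of $Y$ they use. Multicast methods [5, 13] observe the whole vector. Packet pair and flexicast methods [10, 15] observe small groups of its components. Thoppe [17] proposed to use only the marginals, so that the paths may be probed at unrelated times. He models the link delays by generalized hyperexponential distributions, recovers the weights from polynomial systems built on the moment generating functions (MGFs) of the paths, and requires of $A$ only that its columns be pairwise linearly independent. This raises a quantitative question. *How many more probes does one need when the measurements are not synchronous?*

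An answer calls for optimal rates on both sides of the comparison. For joint observations, Chen, Cao and Bu [5] prove nonparametric identifiability up to shifts, Chen and Cao [4] study identification from linear combinations of $Y$, and Bonhomme and Robin [2] give upper bounds on the error in linear factor models with non-vanishing characteristic functions. More is known for the two-leaf tree, which is Kotlarski's repeated measurement model [9]. There, polynomial rates are available when characteristic functions do not vanish [6, 7, 12], and for certain oscillating error transforms [14]. For a compactly supported signal and essentially unrestricted errors, the minimax rate is logarithmic [3]. We know of no matching upper and lower bounds that show how the rate depends on $A$ and on the groups that are probed together.

In this paper we obtain such bounds for bounded delays, as arise with finite buffers. They hold for every matrix satisfying Thoppe's condition and every choice of groups, and they agree up to constant factors. Without synchronization, the rate for a link is fixed by the shortest path through it. Synchronization helps in two ways. One may subtract path delays so that links cancel. One may also concentrate on the rare probes for which a second combination of path delays is nearly extreme, since all links in that combination are then close to the ends of their ranges. The exponent $\kappa$ is the cost of the best mixture of these two devices, and $\theta$ records ties between mixtures. Our lower bound shows that nothing else helps.

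The estimator compares empirical and model MGFs near their complex zeros. Several ingredients have precedents. Minimum distance fitting of transforms is used in [5], and deconvolution off the imaginary axis in [1]. The absence of common zeros is the usual condition in blind channel identification [20]. Lemma 3.3 is a variant of the Levin–Golovin sampling theorem for functions of sine type [11]. The lower bound uses the analytic centre of a polytope [16], together with the oscillating perturbations familiar from deconvolution [8].

Section 2 gives the model and the main theorem, and Section 3 collects facts about zeros. The estimator is built in Section 4 and shown to be optimal in Section 5. Section 6 computes the rates for trees and for some other networks, and Section 7 concludes. Two longer proofs are placed in the appendices.

## 2. Model and Problem Description

We write $[N]=\{1,\dots,N\}$, and $\operatorname{supp}w$ for the set of nonzero coordinates of a vector $w$. The Laplace transform of $h$ is $\mathcal Lh(s)=\int e^{-sx}h(x)\,dx$. Integrals over planar sets are with respect to area. The Sobolev space $H^\beta(0,b)$ carries no boundary conditions, and the norm of a tuple of functions is the largest norm of a component. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants independent of the sample size $n$, which is always taken large enough.

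Let $A\in\{0,1\}^{m\times N}$ be *1-identifiable* in the sense of [17]. For a binary matrix this means that the columns are nonzero and distinct, so $N$ may be as large as $2^m-1$.

Fix $\beta>1$ and $b_1,\dots,b_N>0$. The delays $X_1,\dots,X_N$ are independent, and $X_j$ has a density $f_j$ on $[0,b_j]$, with MGF $M_j=\mathcal Lf_j$. Let $\mathcal P$ be the set of tuples $f=(f_1,\dots,f_N)$ of densities such that each $f_j$ belongs to $H^\beta(0,b_j)$ and is strictly positive on $[0,b_j]$. For $R>0$ put
$$\mathcal F=\mathcal F_R=\{f\in\mathcal P:\ \|f_j\|_{H^\beta}\le R\ \text{ and }\ \min_{[0,b_j]} f_j\ge 1/R\ \text{ for all }j\}.$$
This set is compact in $H^1$. Neighbourhoods refer to the $H^1$ norm.

A *design* $\mathcal D$ is a family of subsets of $[m]$, called groups, whose union is $[m]$. For $I\subseteq[m]$, let $A_I$ consist of the rows of $A$ indexed by $I$, and let $W_I\subseteq\mathbb R^N$ be its row space. For each $I\in\mathcal D$ we observe $n$ IID copies of $A_IX$, independently across groups. Thus each probe of the group $I$ reveals $w\cdot X$ for all $w\in W_I$. The *asynchronous* design of [17] consists of the singletons. The *synchronous* design is $\{[m]\}$.

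**Definition 2.1.** A *pair for link $j$* is $(u,v)\in W_I\times W_I$, for some $I\in\mathcal D$, with $u_j=0$ and $v_j=1$. Its *cost* is
$$|\operatorname{supp}u|+2\,\big|\operatorname{supp}v\setminus(\operatorname{supp}u\cup\{j\})\big|.$$
Let $\kappa_j$ be the least cost of a pair for $j$. Let $\theta_j$ be the largest $\theta\ge0$ for which one group admits pairs $(u^0,v),\dots,(u^\theta,v)$, all of cost $\kappa_j$ and with the same $v$, such that
$$\operatorname{supp}u^0\supsetneq\operatorname{supp}u^1\supsetneq\dots\supsetneq\operatorname{supp}u^\theta .$$
Such a list with $\theta=\theta_j$ is an *optimal chain*.

The cost has a simple meaning. Suppose that we want to resolve $f_j$ at scale $1/K$ from $v\cdot X$. Each further link in $v$ damps the signal by $1/K$ and so multiplies the required sample size by $K^2$. Keeping only the probes with $u\cdot X$ within $1/K$ of its minimum costs a factor $K$ for each link in $u$, but these links then cause no damping.

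Call $v\in W_I$ with $v_j=1$ *minimal* if no other such vector has strictly smaller support. Two minimal vectors $v\ne v'$ cannot have the same support, since some $v+\tau(v-v')$ would have a smaller one. So the set $\mathcal V$ of nonzero entries of minimal vectors, over all $j$ and all $I\subseteq[m]$, is finite. It contains $1$.

**Definition 2.2.** Put $\mu_j=b_j^{-1}\log\big(f_j(b_j)/f_j(0)\big)$. A tuple $f\in\mathcal P$ is *separated* if, for all $l\ne j$ and $\rho\in\mathcal V$, we have $\mu_l\ne\rho\mu_j$ and the functions $M_j(s)$ and $M_l(\rho s)$ have no common complex zero.

Separated tuples are open and dense in $\mathcal P$ (Lemma 3.2). Our main result is the following.

**Theorem 2.3.** *Let $A$ be 1-identifiable, let $\mathcal D$ be a design, and put*
$$\varepsilon_{n,j}^2=\big(n\log^{\theta_j}n\big)^{-2\beta/(2\beta+\kappa_j+1)} .$$

1. *There is an estimator $\hat f$, depending only on the data and on $A,\mathcal D,(b_j),\beta,R$, with the following property. Every separated $f^0\in\mathcal F$ has a neighbourhood in $\mathcal F$ on which, uniformly in $f$ and for every $j$,*
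$$\mathbb E_f\|\hat f_j-f_j\|_2^2\lesssim\varepsilon_{n,j}^2 .$$
2. *If link $j$ has an optimal chain with $\operatorname{supp}v\subseteq\operatorname{supp}u^0\cup\{j\}$, then this bound for link $j$ holds uniformly on all of $\mathcal F$.*
3. *For every $f^0\in\mathcal P$, $j\in[N]$ and $\epsilon>0$,*
$$\inf_{\check f_j}\ \sup_f\ \mathbb E_f\|\check f_j-f_j\|_2^2\gtrsim\varepsilon_{n,j}^2 .$$
*Here the infimum is over all estimators, and the supremum is over $f\in\mathcal P$ with $\|f_j-f_j^0\|_{H^\beta}\le\epsilon$ and $f_l=f_l^0$ for all $l\ne j$.*

Equivalently, the number of probes needed for a root mean square error $\epsilon$ on link $j$ is of order
$$\epsilon^{-2-(\kappa_j+1)/\beta}\big/\log^{\theta_j}(1/\epsilon).\tag{2.1}$$
In the asynchronous design each $W_I$ is spanned by one row, which forces $u=0$. Hence
$$(\kappa_j,\theta_j)=(2L_j-2,\ 0),\tag{2.2}$$
where $L_j$ is the number of links on the shortest path through $j$.

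Some tuples must be excluded in part 1. If $Y_1=X_1+X_2$, $Y_2=X_1+X_3$ and the $b_j$ are equal, then $(\varphi,\chi,\chi)$ and $(\chi,\varphi,\varphi)$ have the same path marginals. So no asynchronous estimator is consistent throughout a neighbourhood of $(\varphi,\varphi,\varphi)$.

## 3. Zeros of moment generating functions

Put $e_b(s)=\max(1,e^{-b\operatorname{Re}s})$. For $h\in H^1(0,b)$, integration by parts and the Cauchy–Schwarz inequality give
$$s\,\mathcal Lh(s)=h(0)-h(b)e^{-bs}+\mathcal L(h')(s),\qquad
|\mathcal L(h')(s)|\le\|h'\|_2\min\Big(b,\frac1{2|\operatorname{Re}s|}\Big)^{1/2}e_b(s).\tag{3.1}$$
Let $S_j(s)=sM_j(s)$. Objects belonging to tuples $f^0$ and $\tilde f$ carry the same decoration as the tuple. By (3.1),
$$|S_j(s)-S_j^0(s)|\lesssim\|f-f^0\|_{H^1}\,e_{b_j}(s).\tag{3.2}$$
Also by (3.1), we can fix $\sigma$ such that every zero of every $M_j$ with $f\in\mathcal F$ lies in $|\operatorname{Re}s|\le\sigma-1$.

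**Lemma 3.1.** *Let $f\in\mathcal P$ and $w_k=\mu_j+2\pi\mathrm ik/b_j$. Apart from finitely many, the zeros of $S_j$ are simple and can be listed as $z_k$, $k\in\mathbb Z$, $|k|\ge k_0$, with $z_k-w_k\to0$. For each $\eta>0$ we have $|S_j|\gtrsim e_{b_j}$ on the set of points at distance at least $\eta$ from the zeros of $S_j$.*

*Proof.* We have $\mathcal L(f_j')=o(e_{b_j})$ as $|s|\to\infty$. For smooth $f_j'$ this follows by integrating by parts, and in general by approximation in $L^1$. The remaining part of (3.1) is $f_j(0)(1-e^{-b_j(s-\mu_j)})$. It has simple zeros at the $w_k$, and its modulus is $\gtrsim e_{b_j}$ outside discs of any fixed radius about them. Rouché's theorem gives the first claim. The second follows from the same estimates for large $|s|$, and from compactness for bounded $|s|$. ∎

Given $f^0$, let $U_j(\eta)$ be the union of the open discs of radius $\eta$ about the zeros of $M_j^0$. We always take $\eta<1$ so small that the closed discs of radius $\eta$ about the distinct zeros of $S_j^0$, including $0$, are disjoint.

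**Lemma 3.2.** *Let $f^0$ be separated. For all small $\eta$ there is a neighbourhood of $f^0$ on which, uniformly,*
$$|M_l(\rho s)|\gtrsim(1+|s|)^{-1}\qquad(s\in U_j(\eta),\ l\ne j,\ \rho\in\mathcal V).\tag{3.3}$$
*The separated tuples are open and dense in $\mathcal P$, for both the $H^1$ and the $H^\beta$ norm.*

*Proof.* The set $\{\rho z:M_j^0(z)=0\}$ and the zero set of $S_l^0$ are disjoint and locally finite, and they approach different vertical lines. They are therefore a positive distance apart. For small $\eta$, Lemma 3.1 and (3.2) give $|S_l(\rho s)|\gtrsim1$ on $U_j(\eta)$ for $f$ near $f^0$. This proves (3.3).

The same two estimates, together with continuity on $|s|\le\eta$, show that all zeros of $M_j$ lie in $U_j(\eta)$ when $f$ is near $f^0$. Since the $\mu_j$ are continuous in $f$, openness follows from (3.3).

For density, take $f\in\mathcal P$ and replace each $f_j(x)$ by $e^{-\tau_jx}f_j(x)/M_j(\tau_j)$, where $\tau\in\mathbb R^N$. This translates $\mu_j$ and the zeros of $M_j$ by $-\tau_j$. The new tuple is separated unless some $\tau_l-\rho\tau_j$ belongs to a fixed countable set. So it is separated for almost all $\tau$, and it tends to $f$ in $H^\beta$ as $\tau\to0$. ∎

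The next result says that a change in $M_j$ cannot resemble a multiple of $M_j$ near the zeros.

**Lemma 3.3.** *Let $f^0\in\mathcal P$, $j\in[N]$ and $U=U_j(\eta)$. There are a constant $C$ and a neighbourhood of $f^0$ such that*
$$\|h\|_2^2\le C\int_U|\mathcal Lh-M_jP|^2$$
*for every $f$ in that neighbourhood, every $h\in L^2(0,b_j)$ with $\int h=0$, and every $P$ holomorphic on $U$.*

*Proof.* See Appendix A. ∎

The condition on $A$ enters through the following analogue of the matching rule in [17].

**Lemma 3.4.** *If $f$ is separated and $\tilde f\in\mathcal P$ gives every $Y_i$ the same law as $f$ does, then $\tilde f=f$.*

*Proof.* Let $\mathcal G_l$ be the set of paths through link $l$. Suppose that $\tilde f\neq f$. Among the links with $\tilde f_j\ne f_j$, choose one with $\mathcal G_j$ minimal under inclusion. Let $z$ be a zero of $M_j$, and put $\nu_l=\operatorname{ord}_z\tilde M_l-\operatorname{ord}_zM_l$. Then $A\nu=0$, and $\nu_l\ge0$ for $l\ne j$ by separation.

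If $\nu_l>0$ for some $l\ne j$, then $\tilde f_l\ne f_l$ and every path through $l$ must contain $j$. As the columns of $A$ are distinct, $\mathcal G_l\subsetneq\mathcal G_j$, contrary to the choice of $j$. Thus $\nu_l=0$ for $l\ne j$, and so $\nu_j=0$. It follows that $P=(\tilde M_j-M_j)/M_j$ is entire. Lemma 3.3 now gives $\tilde f_j=f_j$, a contradiction. ∎

## 4. Tilted tomography scheme

For each link we build a statistic whose mean is $M_j$ times a factor that is not too small near the zeros of $M_j$. We then fit all these statistics at once.

### 4.1. Construction of the statistics

Fix $j$, and write $\kappa=\kappa_j$, $\theta=\theta_j$ and
$$K=K_j=(n\log^\theta n)^{1/(2\beta+\kappa+1)},$$
so that $\varepsilon_{n,j}=K^{-\beta}$. Choose an optimal chain, in a group $I$, taking one as in part 2 of Theorem 2.3 if possible. Shrinking the support of $v$ does not raise any cost, so we may assume that $v$ is minimal. Put
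$$T_a=\operatorname{supp}u^a,\qquad T_{\theta+1}=\emptyset,\qquad G=\operatorname{supp}v\setminus(T_0\cup\{j\}).$$
Then $\kappa=|T_0|+2|G|$. Since consecutive pairs of the chain have equal cost,
$$\text{exactly half of the links of }T_a\setminus T_{a+1}\text{ lie in }\operatorname{supp}v\qquad(0\le a<\theta).\tag{4.1}$$

Let $\mathcal T$ be the set of $t=(t_0,\dots,t_\theta)$ such that $t_\theta=K$ and, for $a<\theta$, $t_a$ is a power of $2$ in
$$\big[K^{(2a+1)/(2\theta+1)},\ K^{(2a+2)/(2\theta+1)}\big].$$
Then $|\mathcal T|\asymp\log^\theta K$. Put $u(t)=\sum_at_au^a$.

For $l\in T_0$, let $a(l)$ be the largest $a$ with $l\in T_a$, and let $\epsilon_l$ be the sign of $u_l^{a(l)}$. Define
$$\zeta_l=\zeta_l(s,t)=\epsilon_l\big(sv_l+u_l(t)\big),\qquad
X_l^*=\begin{cases}X_l,&\epsilon_l=1,\\ b_l-X_l,&\epsilon_l=-1.\end{cases}$$
Both $t_0$ and the ratios $t_{a+1}/t_a$ tend to infinity uniformly on $\mathcal T$. So on the rectangle $\Omega=\{|\operatorname{Re}s|\le\sigma,\ |\operatorname{Im}s|\le K\}$ we have
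$$\operatorname{Re}\zeta_l\asymp t_{a(l)},\qquad
|\zeta_l|\lesssim\begin{cases}K,&l\in\operatorname{supp}v,\\ t_{a(l)},&l\notin\operatorname{supp}v.\end{cases}\tag{4.2}$$

Our statistic is
$$\Psi_j(s)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\ \prod_{l\in T_0}\zeta_le^{-\zeta_lX_l^*}\prod_{l\notin T_0}e^{-sv_lX_l}.\tag{4.3}$$
Each summand is a known multiple of $\exp(-(sv+u(t))\cdot X)$. Hence $\Psi_j$ can be computed from $A_IX$. Let $\Phi_{j,f}=\mathbb E_f\Psi_j$.

**Lemma 4.1.** *There is an entire function $Q_f$ such that*
$$\Phi_{j,f}(s)=M_j(s)\,Q_f(s)\prod_{l\in G}M_l(v_ls).$$
*Uniformly in $f\in\mathcal F$ and $s\in\Omega$, we have $|Q_f(s)|\gtrsim1$ and $\mathbb E_f|\Psi_j(s)|^2\lesssim K^{|T_0|}/\log^\theta K$.*

*Proof.* By independence, the formula holds with $Q_f$ the average over $\mathcal T$ of $\prod_{l\in T_0}\zeta_l\,\mathbb Ee^{-\zeta_lX_l^*}$. Let $f_l^*$ be the density of $X_l^*$. By (3.1) and (4.2), the $l$th factor is $f_l^*(0)+o(1)$ uniformly, and $f_l^*(0)\ge1/R$. This bounds $|Q_f|$ from below.

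For $\lambda>0$ we have $\mathbb Ee^{-\lambda X_l^*}\lesssim1/\lambda$, and the last product in (4.3) is bounded on $\Omega$. Therefore
$$\mathbb E_f|\Psi_j(s)|^2\lesssim\frac1{|\mathcal T|^2}\sum_{t,t'}\ \prod_{l\in T_0}
\frac{|\zeta_l(s,t)|}{\sqrt{t_{a(l)}}}\cdot\frac{|\zeta_l(s,t')|}{\sqrt{t'_{a(l)}}}\cdot\frac{\sqrt{t_{a(l)}t'_{a(l)}}}{t_{a(l)}+t'_{a(l)}} .$$
If $a<\theta$ and $T_a\setminus T_{a+1}$ has $p$ links, then (4.1) and (4.2) give
$$\prod_{l\in T_a\setminus T_{a+1}}\frac{|\zeta_l|^2}{t_a}\lesssim\Big(\frac{K^2}{t_a}\Big)^{p/2}t_a^{p/2}=K^p .$$
The bound $K^p$ also holds for $a=\theta$, since $t_\theta=K$. So the first two factors contribute $O(K^{|T_0|})$ in total.

The sets $T_a\setminus T_{a+1}$ with $a<\theta$ are nonempty, so the third factors contribute at most $\prod_{a<\theta}\sqrt{t_at_a'}/(t_a+t_a')$. For fixed $t$, the sum of this product over powers of two $t'_a$ is bounded. The second moment is thus $O(K^{|T_0|}/|\mathcal T|)$. ∎

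Let $\hat\Phi_j$ be the average of $\Psi_j$ over the $n$ probes of group $I$, and put
$$d_j(\Phi,\Phi')^2=K^{2|G|}\int_\Omega|\Phi-\Phi'|^2 .$$
The rectangle has area $4\sigma K$. Lemma 4.1 therefore gives, uniformly on $\mathcal F$,
$$\mathbb E_f\,d_j(\hat\Phi_j,\Phi_{j,f})^2\lesssim\frac{K^{\kappa+1}}{n\log^\theta K}\asymp K^{-2\beta}.\tag{4.4}$$

### 4.2. Fitting the link densities

**Lemma 4.2.** *Every separated $f^0\in\mathcal F$ has a neighbourhood $\mathcal N$ in $\mathcal F$, independent of $n$, such that uniformly in $f,\tilde f\in\mathcal N$,*
$$\|\tilde f_j-f_j\|_2\lesssim d_j(\Phi_{j,\tilde f},\Phi_{j,f})+K^{-\beta}.$$
*If $G=\emptyset$, this holds uniformly in $f,\tilde f\in\mathcal F$.*

*Proof.* Take $\eta$ and $\mathcal N$ so that Lemmas 3.2 and 3.3 apply. Write $h=\tilde f_j-f_j$, $\Phi_{j,f}=M_jV$ and $\Phi_{j,\tilde f}=\tilde M_j\tilde V$.

On the discs of $U_j(\eta)$ that are contained in $\Omega$, Lemma 4.1 and (3.3) give $|\tilde V|\gtrsim K^{-|G|}$. There we set $P=V/\tilde V-1$, and obtain the identity
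$$\mathcal Lh-M_jP=\frac{\Phi_{j,\tilde f}-\Phi_{j,f}}{\tilde V}.$$
On the other discs we set $P=0$. These lie in $\{|\operatorname{Re}s|\le\sigma,\ |\operatorname{Im}s|\ge K-2\}$, where we bound the integral of $|\mathcal Lh|^2$ by (3.1) and Plancherel's theorem. Lemma 3.3 yields
$$\|h\|_2^2\lesssim d_j(\Phi_{j,\tilde f},\Phi_{j,f})^2+K^{-1}\|h\|_\infty^2+K^{-2}\|h'\|_2^2 .$$

We now use $\|h\|_{H^\beta}\le2R$ and the interpolation inequalities
$$\|h\|_\infty^2\lesssim\|h\|_2\|h\|_{H^1},\qquad\|h\|_{H^1}\lesssim\|h\|_2^{1-1/\beta}\|h\|_{H^\beta}^{1/\beta}.$$
For $h\neq0$, they bound the last two terms by a constant times $(x+x^2)\|h\|_2^2$, where $x=K^{-1}\|h\|_2^{-1/\beta}$. If $x$ is below a suitable constant, these terms can be absorbed on the left. Otherwise $\|h\|_2\lesssim K^{-\beta}$. This proves the first claim.

If $G=\emptyset$, then (3.3) is not needed. The argument works for any $f^0\in\mathcal F$, any $f$ near $f^0$ and any $\tilde f\in\mathcal F$. Finitely many such neighbourhoods cover $\mathcal F$. ∎

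Let $\Gamma_{i,f}$ be the distribution function of $Y_i$ under $f$. The complete procedure is as follows.

**Algorithm 1 (Tilted tomography).**

*Phase 1: Statistics.*

1. For each path $i$, form the empirical distribution function $\hat\Gamma_i$ from one group containing $i$.
2. For each link $j$, choose an optimal chain as in Section 4.1 and form $\hat\Phi_j$.

*Phase 2: Fitting.* Return a minimizer $\hat f$ over $g\in\mathcal F$ of
$$\Delta(g)=n\sum_{i=1}^m\|\hat\Gamma_i-\Gamma_{i,g}\|_2^2+\sum_{j=1}^NK_j^{2\beta}\,d_j(\hat\Phi_j,\Phi_{j,g})^2 .$$

The function $\Delta$ is continuous on the compact metric space $\mathcal F$, so a measurable minimizer exists.

*Proof of Theorem 2.3, parts 1 and 2.* We have $n\,\mathbb E_f\|\hat\Gamma_i-\Gamma_{i,f}\|_2^2=\int\Gamma_{i,f}(1-\Gamma_{i,f})\le\sum_lb_l$. With (4.4), this shows that $\mathbb E_f\Delta(f)\lesssim1$ on $\mathcal F$. Since $\Delta(\hat f)\le\Delta(f)$, the triangle inequality gives
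$$\mathbb E_f\sum_i\|\Gamma_{i,\hat f}-\Gamma_{i,f}\|_2^2\lesssim\frac1n,\qquad
\mathbb E_f\,d_j(\Phi_{j,\hat f},\Phi_{j,f})^2\lesssim K_j^{-2\beta}.\tag{4.5}$$
Part 2 follows from (4.5) and Lemma 4.2.

For part 1, take an open $\mathcal N$ as in Lemma 4.2 that serves all links. By Lemma 3.4 and the compactness of $\mathcal F\setminus\mathcal N$, there are $\gamma>0$ and a neighbourhood $\mathcal N'\subseteq\mathcal N$ of $f^0$ such that
$$\sum_i\|\Gamma_{i,g}-\Gamma_{i,f}\|_2^2\ge\gamma\qquad(f\in\mathcal N',\ g\in\mathcal F\setminus\mathcal N).$$
For $f\in\mathcal N'$, Markov's inequality and (4.5) give $\mathbb P_f(\hat f\notin\mathcal N)\lesssim1/n$. The loss is bounded on that event, and Lemma 4.2 applies on its complement. So the risk is $O(K_j^{-2\beta}+1/n)=O(\varepsilon_{n,j}^2)$. ∎

## 5. Optimality

The next lemma bounds the information that one probe carries about each frequency of $f_j$. The joint density of the path delays can vanish at the boundary of its support, and the proof must account for the information near every face of that polytope.

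**Lemma 5.1.** *Let $I\in\mathcal D$ and $f\in\mathcal F_R$. Let $\psi$ be a bounded function supported in $[b_j/4,3b_j/4]$ such that $f_j+\psi$ is a density. Let $\mathsf P$ be the law of $A_IX$ under $f$, and $\mathsf P'$ its law when $f_j$ is replaced by $f_j+\psi$. Then*
$$\chi^2(\mathsf P',\mathsf P)\le C\int_{\mathbb R}|\mathcal L\psi(\mathrm i\omega)|^2\,\frac{\log^{\theta_j}(2+|\omega|)}{(2+|\omega|)^{\kappa_j}}\,d\omega,$$
*where $C$ does not depend on $f$ or $\psi$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.3, part 3.* Let $K,\kappa,\theta$ be as in Section 4.1. Let $\phi$ be the derivative of order $\kappa+1$ of a nonzero function in $C_c^\infty(0,1)$. For a small constant $\gamma>0$ and $0\le k<p=\lfloor Kb_j/2\rfloor$, put
$$\psi_k(x)=\gamma K^{-\beta}\phi\big(K(x-b_j/4)-k\big).$$
These functions have integral zero and disjoint supports in $[b_j/4,3b_j/4]$.

For $\tau\in\{0,1\}^p$, replace $f_j^0$ by $f_j^0+\sum_k\tau_k\psi_k$. The perturbation has $H^q$ norm $O(\gamma K^{q-\beta})$ for each integer $q\ge0$, and hence $H^\beta$ norm $O(\gamma)$ by interpolation. For small $\gamma$, all the resulting tuples are admissible in part 3 and lie in a fixed $\mathcal F_R$.

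Since $\mathcal L\phi(\mathrm i\xi)$ decays rapidly and is $O(|\xi|^{\kappa+1})$ at zero, the integral in Lemma 5.1 for $\psi=\pm\psi_k$ is
$$\gamma^2K^{-2\beta-1}\int|\mathcal L\phi(\mathrm i\xi)|^2\frac{\log^\theta(2+K|\xi|)}{(2+K|\xi|)^\kappa}\,d\xi\ \lesssim\ \frac{\gamma^2\log^\theta K}{K^{2\beta+\kappa+1}}\ \asymp\ \frac{\gamma^2}n .$$
So if two vectors $\tau$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the full data is $O(\gamma^2)$. Assouad's lemma [18, Theorem 2.12] states that, under such a bound, every estimator of $\tau$ has worst case expected Hamming loss $\gtrsim p$. As the supports are disjoint, the squared $L^2$ risk is $\gtrsim p\|\psi_0\|_2^2\asymp K^{-2\beta}$. ∎

Neither this proof nor Appendix B uses the fact that the entries of $A$ are binary.

## 6. Examples

### 6.1. Networks with Tree Topology

Consider a rooted tree in which the root has one child and every other non-leaf node has at least two. The paths run from the root to the leaves. Call the root and the leaves *terminals*. Deleting link $j$ leaves two subtrees, its *sides*. Let $\ell_j^-$ and $\ell_j^+$ be the distances from the two endpoints of $j$ to a nearest terminal on their own side. Call a side *tied* if this terminal is not unique.

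**Proposition 6.1.** *In the synchronous design, $\kappa_j=2(\ell_j^-+\ell_j^+)$, and $\theta_j$ is the number of tied sides. The design of all groups of at most two paths has the same $\kappa_j$. The design of all groups of at most four paths has the same $\kappa_j$ and $\theta_j$.*

*Proof.* The row space of $A$ consists of the real flows that are conserved at all non-terminal nodes. Given a pair $(u,v)$, form a multigraph with one copy of each link in $\operatorname{supp}u$ and two copies of each other link in $\operatorname{supp}v\setminus\{j\}$. The cost is its number of edges.

Fix a side, with endpoint $o$ and distance $\ell$. If $o$ is a terminal, the side has no links. Otherwise, consider a cut of this side that separates $o$ from its terminals. The net flow across the cut is $\pm1$ for $v$ and $0$ for $u$. So the cut contains a link of $\operatorname{supp}v$, and if that link is in $\operatorname{supp}u$, the cut contains a second link of $\operatorname{supp}u$. By Menger's theorem, the multigraph has two edge-disjoint paths from $o$ to terminals. This side therefore costs at least $2\ell$.

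In case of equality, the multigraph on this side consists of two shortest paths, and $\operatorname{supp}u$ on this side is their symmetric difference. It is either empty or the path between two distinct nearest terminals. No path between terminals strictly contains another. So along a chain of pairs of cost $2(\ell_j^-+\ell_j^+)$, the support changes at most once on a tied side and never on an untied side.

Conversely, let $v$ be the unit flow through $j$ between nearest terminals of the two sides. On each tied side, let $u$ be either zero or the unit flow between the terminal used by $v$ and another nearest terminal. On untied sides let $u$ be zero. All these pairs have cost $2(\ell_j^-+\ell_j^+)$, and they give a chain of the required length. The vector $v$ involves two terminals, and the whole chain involves at most four. ∎

On the two-leaf tree simulated in [17], every link has $(\kappa_j,\theta_j)=(2,1)$ with synchronization and $(2,0)$ without it. By (2.1), asynchrony multiplies the number of probes by a factor of exact order $\log(1/\epsilon)$.

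On a complete binary tree whose paths have $D\ge3$ links, the factor for the root link is again $\log(1/\epsilon)$. For a leaf link the indices are $(2,0)$ and $(2D-2,0)$, and the factor is $\epsilon^{-(2D-4)/\beta}$.

### 6.2. Networks with General Topology

**Example 1.** The second network of [17] has the paths $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$, written as sets of links. Its row space is the orthogonal complement of $(1,-1,-1,1)$. No vector in it has support of size one, and every set of two links is a support. Hence every link has synchronous indices $(2,1)$ and asynchronous indices $(2,0)$. The price is again one logarithm.

**Example 2.** Let
$$A=\begin{pmatrix}1&0&1&1&0\\0&1&1&0&1\\0&0&0&1&1\end{pmatrix},\qquad j=1 .$$
The row space is $\{(x,\,y,\,x+y,\,x+z,\,y+z)\}$. The vectors $v=(1,0,1,1,0)$ and $u=(0,1,1,-1,0)$ form a pair of cost $3$.

Every vector with $x=1$ has at least three nonzero entries, so pairs with $u=0$ cost at least $4$. A nonzero $u$ with $u_1=0$ has support $\{4,5\}$ or support of size at least three. In the first case the cost is at least $4$, because $v_2$ and $v_3$ cannot both vanish. Thus the synchronous indices are $(3,0)$.

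By Theorem 2.3, the synchronous rate is $n^{-2\beta/(2\beta+4)}$, and it is attained uniformly on $\mathcal F$. Now apply part 3 of the theorem to a matrix with one real row. It shows that $n$ samples of any fixed linear combination of $Y_1,Y_2,Y_3$ give at best $n^{-2\beta/(2\beta+5)}$, even when the other four densities are known. The gain comes from the probes for which $Y_2-Y_3=X_2+X_3-X_4$ is nearly extreme. For these probes, $Y_1$ almost reveals $X_1$.

## 7. Discussion

For generic smooth positive densities on compact intervals, two integers determine the difficulty of estimating a link under any design. They depend only on the path-link matrix and the groups. In particular, asynchronous probing attains polynomial nonparametric rates for every 1-identifiable matrix, and (2.1) and (2.2) give its exact cost relative to any form of joint probing.

The assumptions limit the result in three ways. The endpoints $b_j$ and the smoothness class are taken as known. The jumps of the densities at the endpoints are responsible for the weights $1$ and $2$ in the cost, and we make no claim for delays with atoms or unbounded support. Finally, Algorithm 1 involves a nonconvex minimization, whose computational cost we have not studied.

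## Appendix A. Sampling at the zeros

We prove Lemma 3.3, dropping the index $j$. Let $Z$ be the zero set of $S^0$. For $z\in Z$, let $m_z$ be its multiplicity and $D_z$ the disc of radius $\eta$ about it. By Lemma 3.1 and (3.2), $|S|\gtrsim1$ on all the circles $|s-z|=\eta/2$ when $f$ is near $f^0$. For $h\in L^2(0,b)$, define
$$T_fh=\Big(\frac1{2\pi\mathrm i}\oint_{|s-z|=\eta/2}(s-z)^p\,\frac{\mathcal Lh(s)}{S(s)}\,ds\Big)_{z\in Z,\ 0\le p<m_z}.$$

We use two elementary bounds. For $\varphi$ holomorphic on $D_z$,
$$\sup_{|s-z|\le\eta/2}\big(|\varphi(s)|^2+|\varphi'(s)|^2\big)\lesssim\int_{D_z}|\varphi|^2.\tag{A.1}$$
Since the discs are disjoint and lie in a vertical strip, Plancherel's theorem gives
$$\sum_{z\in Z}\int_{D_z}|\mathcal Lh|^2\lesssim\|h\|_2^2.\tag{A.2}$$
The multiplicities are bounded, so $T_f$ maps $L^2(0,b)$ boundedly into $\ell^2$. By (3.2),
$$\|T_f-T_{f^0}\|\lesssim\|f-f^0\|_{H^1}.\tag{A.3}$$

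*Step 1: $T_{f^0}$ is injective.* If $T_{f^0}h=0$, all principal parts of $\mathcal Lh/S^0$ vanish, so this function is entire. It is bounded outside the discs by Lemma 3.1, because $|\mathcal Lh|\le\|h\|_1e_b$. By the maximum principle it is bounded everywhere, and hence constant. As $s\to+\infty$ we have $\mathcal Lh(s)\to0$ and $S^0(s)\to f^0(0)>0$. So the constant is zero, and $h=0$.

*Step 2: $T_{f^0}$ is bounded below.* Let $w_k$ and $z_k$ be as in Lemma 3.1 for $f^0$. Parseval's identity gives
$$\sum_k|\mathcal Lh(w_k)|^2=b\,\|e^{-\mu^0x}h\|_2^2\asymp\|h\|_2^2 .$$
For large $k_1$, (A.1) and (A.2) give
$$\sum_{|k|>k_1}|\mathcal Lh(z_k)-\mathcal Lh(w_k)|^2\lesssim\sup_{|k|>k_1}|z_k-w_k|^2\,\|h\|_2^2 .$$
The coordinate of $T_{f^0}h$ at $z_k$ is $\mathcal Lh(z_k)/(S^0)'(z_k)$, and $(S^0)'$ is bounded on vertical strips. Fixing $k_1$ large enough, we obtain
$$\|h\|_2^2\lesssim\|T_{f^0}h\|^2+\sum_{|k|\le k_1}|\mathcal Lh(w_k)|^2 .$$
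Suppose that $T_{f^0}h_q\to0$ for some unit vectors $h_q$. A subsequence converges weakly, and its limit is zero by Step 1. Along this subsequence the finite sum tends to zero as well, which is a contradiction.

*Step 3: Conclusion.* By Step 2 and (A.3), $\|h\|_2\lesssim\|T_fh\|$ uniformly for $f$ near $f^0$. Now let $\int h=0$. For such $f$, the function $M$ has no zero on the closure of $D_0$. So $\mathcal Lh/S$ is holomorphic there, and the coordinate at $z=0$ vanishes.

For $z\ne0$, the function $MP/S=P/s$ is holomorphic on $D_z$. Hence the coordinates at $z$ do not change when $\mathcal Lh$ is replaced by $\mathcal Lh-MP$. By (A.1), $\|T_fh\|^2\lesssim\int_U|\mathcal Lh-MP|^2$. ∎

## Appendix B. Information in one probe

We prove Lemma 5.1. Write $W=W_I$, $\kappa=\kappa_j$ and $\theta=\theta_j$. Let $B$ be an $r\times N$ matrix whose rows form a basis of $W$, and let $B_l$ be its columns. Observing $A_IX$ is equivalent to observing $BX$. If $B_j=0$ there is nothing to prove, so assume $B_j\ne0$.

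The rank $\operatorname{rk}F$ of $F\subseteq[N]$ is the dimension of the span of its columns. The set $F$ is a *flat* if it contains every $l$ whose column lies in that span. Every flat is the exact zero set of some $u\in W$: take $u=B^{\mathsf T}\xi$ with $\xi$ generic in the orthogonal complement of the span.

Let $\Pi_y=\{x\in\prod_l[0,b_l]:Bx=y\}$. Up to a constant factor, the density $g(y)$ of $BX$ is the integral of $\prod_lf_l(x_l)$ over $\Pi_y$ with respect to $(N-r)$-dimensional volume. Define $g_\psi$ in the same way, with $\psi$ in place of $f_j$. We must bound $\int g_\psi^2/g$. It suffices to consider $y$ in the interior of the image of the box, with $g_\psi(y)\ne0$. For such $y$, the polytope $\Pi_y$ meets the open box.

*Step 1: Partition by scales.* Let $x^*$ maximize $\sum_l\log\big(x_l(b_l-x_l)\big)$ on $\Pi_y$. The gradient at $x^*$ has entries
$$u_l^*=\frac1{x_l^*}-\frac1{b_l-x_l^*}.$$
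It is orthogonal to $\ker B$, so $u^*\in W$. Put $d_l=\min(x_l^*,b_l-x_l^*)$, so that $1/d_l\asymp1+|u_l^*|$. For every $x\in\Pi_y$,
$$\sum_l\Big(\frac{x_l}{x_l^*}+\frac{b_l-x_l}{b_l-x_l^*}\Big)=2N+u^*\cdot(x-x^*)=2N .$$
All terms are nonnegative, and therefore
$$\min(x_l,b_l-x_l)\le2Nd_l\qquad(x\in\Pi_y).\tag{B.1}$$
As $g_\psi(y)\ne0$, some point of $\Pi_y$ has $x_j\in[b_j/4,3b_j/4]$. So $|u_j^*|\le1/d_j\le C_0:=8N/b_j$.

For $t=0,1,2,\dots$, let $F_t$ be the smallest flat containing $\{l:|u_l^*|\le C_02^t\}$. These flats are nondecreasing, contain $j$, and eventually equal $[N]$. Put
$$k_l=\min\{t:l\in F_t\},\qquad\delta_l=2^{-k_l}.$$
Every linear relation among the columns holds among the entries of $u^*$, so $|u_l^*|\lesssim2^{k_l}$. Also $|u_l^*|>C_02^{k_l-1}$ if $k_l\ge1$. Thus $d_l\asymp\delta_l$, and $\delta_j=1$. For every set $E$ of links,
$$\prod_{l\in E}\delta_l=\prod_{t\ge0}2^{-|E\setminus F_t|}.\tag{B.2}$$
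Let $\mathcal Y_{\mathbf F}$ be the set of $y$ that produce a given sequence $\mathbf F=(F_t)$. All constants below are independent of $\mathbf F$.

*Step 2: The denominator.* Choose a set $\mathcal B$ of links such that $\mathcal B\cap F_t$ indexes a basis of the span of $F_t$, for every $t$. If $l\notin\mathcal B$, then $B_l$ is a combination of columns $B_{l'}$ with $l'\in\mathcal B$ and $\delta_{l'}\ge\delta_l$.

Starting from $x^*$, move each coordinate $l\notin\mathcal B$ by at most $c\delta_l$. The equation $Bx=y$ is restored by moving each coordinate $l'\in\mathcal B$ by $O(c\delta_{l'})$. For a small constant $c$, the resulting point stays in the box. As the densities are bounded below,
$$g(y)\gtrsim\prod_{l\notin\mathcal B}\delta_l\qquad(y\in\mathcal Y_{\mathbf F}).\tag{B.3}$$

*Step 3: The numerator.* For $l\ne j$, set $f_l$ to zero outside a $C\delta_l$-neighbourhood of $\{0,b_l\}$. By (B.1), for a large constant $C$ this does not alter $g_\psi$ on $\mathcal Y_{\mathbf F}$. The truncated function has $L^1$ norm $O(\delta_l)$ and total variation $O(1)$. Its Fourier transform at $w_l$ is thus $O\big(\delta_l/(1+\delta_l|w_l|)\big)$. By Plancherel's theorem in $\mathbb R^r$,
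$$\int_{\mathcal Y_{\mathbf F}}g_\psi^2\lesssim\prod_l\delta_l^2\int_W|\mathcal L\psi(\mathrm iw_j)|^2\prod_{l\ne j}(1+\delta_l|w_l|)^{-2}\,dw.\tag{B.4}$$

Let $w\in W$ with $w_j=\omega\ne0$. For a small constant $c$, the columns with $|w_l|<c|\omega|$ do not span $B_j$. They therefore lie in a flat $H$ of rank $r-1$ with $j\notin H$. Split the integral in (B.4) among the finitely many such $H$.

For each $H$, choose $\mathcal B'\subseteq H$ such that $\mathcal B'\cap F_t$ indexes a basis of the span of $H\cap F_t$, for every $t$. Then $\omega$ and $(w_l)_{l\in\mathcal B'}$ are coordinates on $W$. Use $|w_l|\ge c|\omega|$ for $l\notin H$, drop the factors with $l\in H\setminus\mathcal B'$, and integrate out the coordinates in $\mathcal B'$. Together with (B.3), this gives
$$\int_{\mathcal Y_{\mathbf F}}\frac{g_\psi^2}g\lesssim\sum_H\frac{\prod_l\delta_l\ \prod_{l\in\mathcal B}\delta_l}{\prod_{l\in\mathcal B'}\delta_l}\int_{\mathbb R}|\mathcal L\psi(\mathrm i\omega)|^2\prod_{l\notin H\cup\{j\}}(1+\delta_l|\omega|)^{-2}\,d\omega.\tag{B.5}$$

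Fix $H$ and $\omega$, and let $\Lambda=\lfloor\log_2(2+|\omega|)\rfloor$. For a flat $F\ni j$, put
$$e(F)=\operatorname{rk}F-1-\operatorname{rk}(H\cap F),\qquad\alpha'(F)=N-|F|-e(F),\qquad\alpha(F)=\alpha'(F)+2|F\setminus H|-2 .$$
Here $e(F)\ge0$, since $B_j$ is outside the span of $H$. We have
$$|\mathcal B\setminus F_t|=r-\operatorname{rk}F_t,\qquad|\mathcal B'\setminus F_t|=r-1-\operatorname{rk}(H\cap F_t),\qquad1+\delta_l|\omega|\gtrsim2^{\#\{t<\Lambda:\ l\in F_t\}}.$$
By (B.2), the coefficient of $|\mathcal L\psi(\mathrm i\omega)|^2$ in the $H$ term of (B.5) is therefore at most a constant times
$$\prod_{t<\Lambda}2^{-\alpha(F_t)}\prod_{t\ge\Lambda}2^{-\alpha'(F_t)}.\tag{B.6}$$

*Step 4: The exponents.* We claim the following for flats $F\ni j$.

- (a) $\alpha'([N])=0$, and $\alpha'(F)\ge1$ if $F\ne[N]$.
- (b) $\alpha(F)\ge\kappa$.
- (c) A strictly increasing chain of flats with $\alpha(F)=\kappa$ has at most $\theta+1$ members.

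For (a), note that $e([N])=0$. Also $r-1=\operatorname{rk}H\le\operatorname{rk}(H\cap F)+N-|F|$, which gives $\alpha'(F)\ge r-\operatorname{rk}F$. This is positive for a proper flat.

For (b), take $u\in W$ with zero set $F$. A basis of $H\cap F$, together with $j$, extends to a basis of $F$ by adding $e(F)$ further links of $F\setminus H$. Choose $v'\in W$ with $v_j'=1$ that vanishes on the rest of this basis. Then $v'$ vanishes on $H\cap F$ and on the added links. Bounding the cost of $(u,v')$, we get
$$\kappa\le N-|F|+2\big(|F\setminus H|-e(F)-1\big)=\alpha(F)-e(F).$$

For (c), the last inequality shows that $\alpha(F)=\kappa$ forces $e(F)=0$. Let $v\in W$ be the vector with zero set $H$ and $v_j=1$. Then $(u,v)$ has cost $\alpha(F)=\kappa$. The vector $v$ does not depend on $F$, so (c) follows from the definition of $\theta$.

*Step 5: Summation.* A sequence $\mathbf F$ is determined by three things: the chain of distinct flats in it, the number of times each occurs with $t<\Lambda$, and the number of times each proper flat occurs with $t\ge\Lambda$. There are finitely many chains.

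By (a), summing the second product in (B.6) over the occurrences with $t\ge\Lambda$ gives a bounded geometric sum. By (b) and the integrality of $\alpha$, the first product is at most $2^{-\kappa\Lambda}2^{-q}$, where $q$ counts the $t<\Lambda$ with $\alpha(F_t)>\kappa$. Once the multiplicities of these flats are fixed, (c) leaves at most $(\Lambda+1)^\theta$ choices for the other multiplicities, since the total is $\Lambda$. The remaining sum of $2^{-q}$ is again geometric.

Hence the sum of (B.6) over all $\mathbf F$ is
$$O\big(2^{-\kappa\Lambda}\Lambda^\theta\big)=O\big((2+|\omega|)^{-\kappa}\log^\theta(2+|\omega|)\big).$$
Summing (B.5) over $\mathbf F$ proves the lemma. ∎

## References

[1] D. Belomestny and A. Goldenshluger, *Density deconvolution under general assumptions on the distribution of measurement errors*, Ann. Statist., 49 (2021).

[2] S. Bonhomme and J.-M. Robin, *Generalized non-parametric deconvolution with an application to earnings dynamics*, Rev. Econom. Stud., 77 (2010).

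[3] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy, *Deconvolution of repeated measurements corrupted by unknown noise*, arXiv:2409.02014.

[4] A. Chen and J. Cao, *Network tomography based on 1-D projections*, arXiv:0705.4476.

[5] A. Chen, J. Cao and T. Bu, *Network tomography: identifiability and Fourier domain estimation*, IEEE Trans. Signal Process., 58 (2010).

[6] F. Comte and J. Kappus, *Density deconvolution from repeated measurements without symmetry assumption on the errors*, J. Multivariate Anal., 140 (2015).

[7] A. Delaigle, P. Hall and A. Meister, *On deconvolution with repeated measurements*, Ann. Statist., 36 (2008).

[8] J. Fan, *On the optimal rates of convergence for nonparametric deconvolution problems*, Ann. Statist., 19 (1991).

[9] I. Kotlarski, *On characterizing the gamma and the normal distribution*, Pacific J. Math., 20 (1967).

[10] E. Lawrence, G. Michailidis and V. N. Nair, *Network delay tomography using flexicast experiments*, J. R. Stat. Soc. Ser. B, 68 (2006).

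[11] B. Ya. Levin, *Lectures on Entire Functions*, American Mathematical Society, 1996.

[12] T. Li and Q. Vuong, *Nonparametric estimation of the measurement error model using multiple indicators*, J. Multivariate Anal., 65 (1998).

[13] F. Lo Presti, N. G. Duffield, J. Horowitz and D. Towsley, *Multicast-based inference of network-internal delay distributions*, IEEE/ACM Trans. Networking, 10 (2002).

[14] A. Meister and M. H. Neumann, *Deconvolution from non-standard error densities under replicated measurements*, Statist. Sinica, 20 (2010).

[15] M.-F. Shih and A. O. Hero, *Unicast-based inference of network link delay distributions with finite mixture models*, IEEE Trans. Signal Process., 51 (2003).

[16] G. Sonnevend, *An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming*, in System Modelling and Optimization, Springer, 1986.

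[17] G. Thoppe, *Generalized network tomography*, arXiv:1210.7911.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[19] Y. Vardi, *Network tomography: estimating source-destination traffic intensities from link data*, J. Amer. Statist. Assoc., 91 (1996).

[20] G. Xu, H. Liu, L. Tong and T. Kailath, *A least-squares approach to blind channel identification*, IEEE Trans. Signal Process., 43 (1995).
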